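# Approximation thresholds for capacitated facility location with service radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location with uniform hard capacities and splittable demands, in which each client has its own service radius. The filtering and rounding algorithm of Shmoys, Tardos, & Aardal finds a solution that costs at most 7 times the optimum, stretches each radius by a factor of 3, and expands each capacity by a factor of 7/2. In the absence of radii, later work removed the expansion at a constant factor in cost. We show that this is impossible if the radius guarantee is kept, unless $\mathcal P=\mathcal{NP}$, and we determine the price of making the expansion small.

For fixed $\epsilon\le 1/16$ and $3\le\sigma\le1/\epsilon$, we prove that with expansion $1+\epsilon$ and stretch $\sigma$, it is $\mathcal{NP}$-hard to approximate the cost within $\ln\frac1{\sigma\epsilon}-O(\ln\ln\frac1\epsilon)$. Two algorithms match the leading term. The first has stretch 3 and approximates the total cost within $\ln\frac1\epsilon+O(1)$. The second, for the case in which only opening costs are charged, achieves $\ln\frac1{\sigma\epsilon}+O(1)$ throughout this range of $\sigma$. With no expansion, a factor of $\Omega(\log n)$ is unavoidable on $n$ locations, even with stretch $n^{0.99}$.

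## 1 Introduction

We shall determine how far one of the guarantees of Shmoys, Tardos, & Aardal [17] can be improved. In their capacitated problem, a facility at location $i$ costs $f_i$ and can serve $u$ units of demand, and shipping costs are proportional to distance in a metric. Their algorithm returns a solution of cost at most 7 times the optimum, using facilities of capacity $7u/2$.

Their rounding lemma gives more than this, because it bounds the distance traveled by each client separately. If each client $j$ must be served within a radius $g_j$, then the same algorithm has the same guarantees and serves $j$ within $3g_j$. We say that it has *stretch* 3. The main result of this paper is that if the expansion is reduced from $7/2$ to $1+\epsilon$, then the best cost guarantee attainable with stretch 3 is $(1\pm o(1))\ln(1/\epsilon)$ as $\epsilon\to0$, provided $\mathcal P\ne\mathcal{NP}$. The same is true for every larger constant stretch.

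The known results might suggest a constant instead. Without radii, Korupolu, Plaxton, & Rajaraman [12] obtained a constant factor with no expansion by local search, and An, Singh, & Svensson [1] did so by rounding a strengthened linear program. Grover, Gupta, Khuller, & Pancholi [8] rounded the natural linear program with expansion $1+\epsilon$. For the capacitated $k$-center problem, in which all radii are equal, Bar-Ilan, Kortsarz, & Peleg [3] and Khuller & Sussmann [11] obtained constant stretch with no expansion. Without capacities, Dabas, Khuller, & Maiti [4] achieve a factor of 1.725 with stretch 3 for arbitrary radii, and show that a smaller stretch rules out a constant factor. With neither radii nor capacities, the threshold is now known to be $1.463\ldots$ [9, 10]. For our problem, when only opening costs are charged, the greedy algorithm of Wolsey [19] gives a factor of $1+\ln u$ with neither stretch nor expansion.

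There are two closely related lower bounds. Kumar [13] showed that the capacitated $k$-center problem with vertex weights is hard to approximate within $n^{1-\eta}$. In our terms, this bounds the stretch when neither cost nor capacity is relaxed. For uniform capacities, he also showed that $2k$ centers suffice for constant stretch. Bandyapadhyay, Bhowmick, Inamdar, & Varadarajan [2] attach the radii to the facilities instead. For any constant stretch, they prove APX-hardness with uniform capacities, and logarithmic hardness for a weighted version with nonuniform capacities. Both papers treat the capacities as exact in these bounds. Our gadget, which hands a surplus along a chain of full facilities, is in the spirit of their reductions. The new difficulty is that an expansion gives every facility on the chain room to absorb part of the surplus.

Our lower bound comes from simulating a directed graph in a symmetric metric, so that each unit of surplus can reach only a few facilities. For expansion $1+\epsilon$ and stretch $3\le\sigma\le1/\epsilon$, it gives a hardness of $\ln\frac1{\sigma\epsilon}-O(\ln\ln\frac1\epsilon)$. With no expansion it gives logarithmic hardness for polynomial stretch, even in three-dimensional Euclidean space. These bounds use the radii, and say nothing new about the problem without them. We then give two algorithms that match the leading term: one for stretch 3 and the full objective, and one for all $\sigma$ in this range and opening costs alone. In the latter setting, stretch and spare capacity are therefore interchangeable to leading order: only the product $\sigma\epsilon$ matters.

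## 2 The capacitated problem with service radii

We are given $n$ locations with distances $c_{ij}$ that are non-negative and symmetric and obey the triangle inequality. Among them are a set $F$ of facilities and a set $D$ of clients. Facility $i$ can be opened once, at cost $f_i\ge0$, and all facilities have the same integer capacity $u$. Client $j$ has a positive integer demand $d_j$ and a radius $g_j>0$. We write $F_j=\{i\in F:c_{ij}\le g_j\}$ and $f(S)=\sum_{i\in S}f_i$.

An *assignment* $x$ sends a fraction $x_{ij}$ of the demand of $j$ to $i$, which gives $i$ the *load* $\ell_i(x)=\sum_jd_jx_{ij}$. Following [17], it is *$\sigma g$-close* if $x_{ij}>0$ implies $c_{ij}\le\sigma g_j$. A *solution* is a set $S\subseteq F$ together with an assignment of all demand to $S$. Its cost is

$$f(S)+\tau\sum_{i\in F}\sum_{j\in D}d_jc_{ij}x_{ij},$$

where $\tau=1$ gives the *total cost* objective and $\tau=0$ gives the *opening cost* objective. Let OPT be the least cost of a $g$-close solution with loads at most $u$. We assume that such a solution exists, which can be checked by a maximum flow computation.

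A *$(\rho,1+\epsilon)$-approximation algorithm with stretch $\sigma$* runs in polynomial time and returns a $\sigma g$-close solution with loads at most $(1+\epsilon)u$ and cost at most $\rho\cdot\mathrm{OPT}$. In [17], an expanded facility is also charged proportionately more. This multiplies the cost by a factor between 1 and $1+\epsilon$, and so changes our logarithmic bounds by only $O(1)$.

The linear relaxation minimizes $\sum_if_iy_i+\tau\sum_{i,j}d_jc_{ij}x_{ij}$ over $g$-close assignments $x$, subject to

$$x_{ij}\le y_i\le 1,\qquad \ell_i(x)\le uy_i,\qquad\text{for each }i\in F,\ j\in D.\tag{1}$$

**Lemma 1** (Shmoys, Tardos, & Aardal) *Given a feasible solution to (1), we can find in polynomial time a $3g$-close solution with loads at most $7u/2$ that costs at most 7 times as much.*

This combines Lemmas 4 and 5 of [17] with $\alpha=4/7$, as in Theorem 6 there. The radii produced by filtering [15] are at most the $g_j$, and by scaling the demands, $u$ may be rational. (In the proof of their Lemma 5, each iteration should reroute only the clients still in $\hat D$. The other clients' shares at the affected facilities are dropped, and the final doubling makes up for them.)

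The relaxation alone cannot give the guarantees we seek. As in an example of [17], place one free facility, one facility of cost 1, and demand just over $(1+\epsilon)u$ at a single point. The relaxation has value about $\epsilon$, but every solution with expansion $1+\epsilon$ costs 1.

## 3 The lower bound

In this section, we reduce set cover to our problem. The *frequency* of an element is the number of sets that contain it. We assume that no set is empty and that every element lies in some set.

**Lemma 2** *Consider a set system with set sizes at most $B$, where $B\ge2$, with frequencies at most $\phi$, and with total size $M$. Let $\sigma\ge2$ be an integer, $T=\lceil\sigma\log_2(\sigma+1)\rceil$, and $h=\lceil\log_2B\rceil$. In time polynomial in $M$, $B$, and $\sigma$, we can build an instance on $O(MT)$ locations, with one facility of cost 1 for each set and all other facilities free, such that*

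1. *the facilities of any cover, together with the free ones, support a $g$-close solution with loads at most $u$;*
2. *if $6\epsilon B\phi hT<1$, then the sets opened by any $\sigma g$-close solution with loads at most $(1+\epsilon)u$ form a cover.*

**Proof:** We first build a directed graph. It has a node for each element. For each set $A$, add a binary tree of depth at most $h$ whose leaves are the elements of $A$, whose other nodes are new, and whose arcs point towards the root. For a singleton, this tree is one arc.

Let $\Lambda=(1+1/\sigma)^T$, so that $\Lambda\ge\sigma+1$. Replace each arc by a segment with coordinates from $-\Lambda$ at its tail to $\Lambda$ at its head. The locations are the nodes, and the points $\pm(1+1/\sigma)^t$, $0\le t<T$, of each segment. Distances are shortest-path distances along the segments, truncated at $2\Lambda$. The point $-1$ of a segment is its *gate*.

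Set $u=B$. Each root has a facility of cost 1 and no client. Every other location has a free facility and a client. The client's demand is $u+1$ at an element node, and $u$ elsewhere. A gate has radius 2. Any other client, at coordinate $z$, has radius $|z|/\sigma$.

To prove the first claim, choose for each element a set of the cover that contains it, and consider the path from the element to the root of that set. Each location on this path, except the root, sends one unit of its own demand to the next location. The step from a gate has length 2, and any other step from coordinate $z$ has length at most $|z|/\sigma$, so the radii are respected. No location is on more than $B=u$ paths, so it has enough demand to send. All remaining demand is served where it is. Each free facility then has load $u$, and each root has load at most $u$.

To prove the second claim, delete the midpoints of the segments. This divides the locations into *cells*, one for each node. A client at coordinate $z$ is at distance $|z|$ from the nearest midpoint. Hence a client that is not a gate cannot leave its cell in a $\sigma g$-close solution. A gate is at distance at least $2\Lambda-1>2\sigma$ from the midpoints of all other segments, so it can use only the cells of the tail and the head of its own arc. Demand therefore crosses an arc only in the forward direction.

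Suppose that element $e$ is not covered, and let $X$ be the union of the cells of the nodes reachable from $e$. All demand in $X$ is served in $X$, and no root in $X$ is open. The cell of $e$ has at most $1+\phi T$ locations. There are at most $\phi h$ other cells in $X$, each with at most $1+3T$ locations. The number $N$ of free facilities in $X$ is thus at most $6\phi hT$. The demand in $X$ is $uN+1$, and so

$$uN+1\le(1+\epsilon)uN\le uN+6\epsilon B\phi hT,$$

which is a contradiction. ■

Trevisan [18] showed that set cover with sets of size $B$ is hard to approximate within $\ln B-O(\ln\ln B)$, by adjusting the reduction of Feige [6]. We need small frequencies as well, and so we include a proof along their lines.

**Lemma 3** *There are constants $a$ and $L_0\ge 3$ such that the following holds for each fixed integer $L\ge L_0$. Given $K$ and a set system with set sizes at most $e^LL^a$ and frequencies at most $L^a$, it is $\mathcal{NP}$-hard to distinguish whether there is a cover of size at most $K$, or none of size at most $(L-2)K$.*

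**Proof:** We use the following consequence of the PCP theorem and parallel repetition [6, 16]. We are given a bipartite graph with sides $V$ and $W$, whose vertices have degrees $3^t$ and $5^t$ and label sets of sizes $7^t$ and $2^t$, respectively. Each edge $vw$ has a map $\pi_{vw}$, and is satisfied if this map takes the label of $v$ to the label of $w$. There is a constant $\kappa>0$ such that, for each fixed $t$, it is $\mathcal{NP}$-hard to distinguish whether all edges can be satisfied, or at most a fraction $2^{-\kappa t}$. Take the least $t$ with $2^{-\kappa t}\le L^{-7}$ and $5^t\ge L$, so that $t=O(\log L)$.

Let $R=L(L-1)$. We need a set $Z$ and, for each label $\beta$ of $W$, a partition of $Z$ into parts $Z(\beta,1),\ldots,Z(\beta,L)$, such that no $R$ or fewer parts from distinct partitions cover $Z$. If the partitions are random, then a fixed choice of such parts misses each point independently with probability at least $(1-1/L)^R\ge e^{-L}$. There are at most $(L2^t+1)^R$ choices. Hence suitable partitions exist with $|Z|=\lceil e^L(R\ln(L2^t+1)+1)\rceil$. Since $L$ is fixed, we can find them by enumeration.

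Identify the neighbors of each $w\in W$ with the field of order $5^t$, and fix distinct field elements $\xi_1,\ldots,\xi_L$. A *test* consists of $w$ and two field elements $\zeta,\omega$. It names the neighbors $v_s=\zeta+\omega\xi_s$, for $s=1,\ldots,L$. Given $w$, the neighbors named by a random test are uniform and pairwise independent.

The ground set has a copy of $Z$ for each test. For each $v\in V$ and each label $\alpha$ of $v$, there is a set that contains the part $Z(\pi_{vw}(\alpha),s)$ of a test whenever $v_s=v$. The frequencies are at most $L7^t$, and the set sizes are at most $75^t|Z|$, as required. Let $K=|V|$. A labeling that satisfies all edges gives a cover of size $K$.

Conversely, consider a cover of size at most $(L-2)K$, and let $I(v)$ be the set of labels that it uses at $v$. For a random test, $\sum_s|I(v_s)|$ has mean at most $L(L-2)$. By Markov's inequality, this sum is at most $R$ with probability at least $1/L$. When that happens, the cover must use two different parts of one partition in this test. Hence there are fixed $s\ne s'$ such that, with probability at least $L^{-3}$, the sets $I(v_s)$ and $I(v_{s'})$ have size at most $R$ and contain labels with the same image at $w$.

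Label each $v$ by a random member of $I(v)$. Independently, label each $w$ by the image of a random member of $I(v')$, for a random neighbor $v'$. (If a set is empty, use any label.) By pairwise independence, the expected fraction of satisfied edges is at least $L^{-3}R^{-2}>L^{-7}$. ■

We now combine the two lemmas. Fix $\epsilon\le1/16$ and $3\le\sigma\le1/\epsilon$. Let $\lambda=\ln(1/\epsilon)$, so that $\ln\lambda\ge1$, and set

$$L=\Big\lfloor\ln\frac1{\sigma\epsilon}-C'\ln\lambda\Big\rfloor\le\lambda.$$

Suppose that $L\ge L_0$, and apply Lemma 2 with stretch $\lceil\sigma\rceil$ to the systems of Lemma 3. Since $h=O(\lambda)$ and $T=O(\sigma\lambda)$, we have

$$6\epsilon B\phi hT=O(\sigma\epsilon\, e^L\lambda^{2a+2})=O(\lambda^{2a+2-C'}),$$

which is less than 1 for a large enough absolute constant $C'$. If there is a cover of size $K$, then an algorithm for the opening cost with $\rho\le L-2$ finds a cover of size at most $(L-2)K$, and so it distinguishes the two cases of Lemma 3.

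For the total cost, scale down the distances and radii until every assignment costs less than $1/L$. The algorithm then opens fewer than $(L-2)K+1$ sets, with the same conclusion. Finally, take $C=C'+L_0+3$. The bound below is then at most $L-2$, and it is negative, and hence vacuous, if $L<L_0$.

**Theorem 4** *There is an absolute constant $C$ such that, for all fixed $0<\epsilon\le1/16$ and $3\le\sigma\le1/\epsilon$, there is no $(\rho,1+\epsilon)$-approximation algorithm with stretch $\sigma$ and*

$$\rho\le\ln\frac1{\sigma\epsilon}-C\ln\ln\frac1\epsilon,$$

*unless $\mathcal P=\mathcal{NP}$. This holds for both objectives, even if every $f_i$ is 0 or 1.*

Next we consider $\epsilon=0$, where the condition in Lemma 2 holds for every set system. Set cover is $\mathcal{NP}$-hard to approximate within some constant times $\ln M$ [5]. If we take $\sigma=M^{\lceil2/\eta\rceil}$, then $n=O(M\sigma\log\sigma)$. Hence $\sigma\ge n^{1-\eta}$ for large $M$, and $\ln M=\Omega(\eta\ln n)$.

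In this case there is also a Euclidean construction. Number the elements and the sets, each from 1 to at most $M$, and let $P=\sigma+1$. Represent element $e$ by the segment $\{(z,eP,0):0\le z\le MP\}$, and set $k$ by the segment $\{(kP,z,1):0\le z\le MP\}$. Place locations at intervals of $1/P$ on each segment. The end $z=0$ serves as the element node or the root, and the facilities and demands are as before. If $e$ lies in set $k$, then $(kP,eP,0)$ is a gate, of radius 1. All other radii are $1/P$.

With stretch $\sigma$, only a gate can leave its segment, and the gate $(kP,eP,0)$ can reach only the segment of set $k$. Both parts of the proof of Lemma 2 therefore apply, with segments as cells. Now $n=O(M^2\sigma^2)$, and the same choice of $\sigma$ gives $\sigma\ge n^{1/2-\eta}$. We have proved the following theorem.

**Theorem 5** *For each $0<\eta<1/2$, there is a $\delta>0$ such that, for either objective, there is no $(\delta\ln n,1)$-approximation algorithm with stretch $n^{1-\eta}$, unless $\mathcal P=\mathcal{NP}$. With stretch $n^{1/2-\eta}$, this holds even in Euclidean $\mathbb R^3$ with two distinct radii.*

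## 4 An algorithm with stretch 3

In this section, we show that the leading term of Theorem 4 is attained with the stretch of Lemma 1, for either objective. The algorithm has two phases. The first allows an unopened facility to be rented by the unit, and opens facilities greedily until the total rent is small. The second groups the demand into equal bundles, so that any facility that is still rented receives enough rent to pay for opening it.

Let $q=\lceil8/\epsilon\rceil$ and $\Delta=u/q$, and let the rent of facility $i$ be $p_i=f_i/\Delta$ per unit. Fix an optimal solution $(S^*,x^*)$, with opening cost $f^*$ and assignment cost $C^*$. By trying each value for the largest cost in $S^*$ and deleting the costlier facilities, we may assume that $f_i\le f^*$ for all $i$.

For $S\subseteq F$, define

$$\mathrm{cost}_S(x)=\tau\sum_{i,j}d_jc_{ij}x_{ij}+\sum_{i\notin S}p_i\ell_i(x),$$

and let $G(S)$ be its minimum over $g$-close assignments to $F$ with loads at most $u$. This is a transportation problem. Next, let $(\bar x,\bar y)$ be an optimal solution to (1), and define

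$$w_j=\sum_i\bar x_{ij}(\tau c_{ij}+p_i),\qquad v_j(S)=\min\Big\{w_j,\ \min_{i\in S\cap F_j}\tau c_{ij}\Big\},\qquad G'(S)=\sum_jd_jv_j(S).$$

The function $\Phi=G+G'$ is nonincreasing. Since $up_i=qf_i$, both $G(\emptyset)$ and $G'(\emptyset)$ are at most $q\cdot\mathrm{OPT}$. We reduce $\Phi$ by greedy augmentation, in the manner of [9, 19].

**Lemma 6** *We can find in polynomial time a list of subsets of $F$, one of which satisfies $f(S)\le(1+\ln q)\mathrm{OPT}$ and $\Phi(S)\le4\,\mathrm{OPT}$.*

**Proof:** Start with the set of free facilities. Repeatedly add the facility $i$ that maximizes $(\Phi(S)-\Phi(S+i))/f_i$ until $S=F$, and list all the sets encountered. We shall show that, for every $S$,

$$\sum_{i\in S^*\setminus S}\big(\Phi(S)-\Phi(S+i)\big)\ge\Phi(S)-2C^*.\tag{2}$$

First consider $G'$. For each $i\in S^*$ and each $j$, we have $v_j(S)-v_j(S+i)\ge x^*_{ij}(v_j(S)-\tau c_{ij})$. Multiplying by $d_j$ and summing shows that $G'$ contributes at least $G'(S)-C^*$ to the left side of (2).

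Next let $x$ attain $G(S)$. Decompose the difference between the flows of $x^*$ and $x$, without cancellation, into alternating cycles and paths. Each path moves load from a facility with $\ell_i(x)>\ell_i(x^*)$ to one with $\ell_i(x)<\ell_i(x^*)$. Applying any subset of these to $x$ gives a $g$-close assignment with loads at most $u$. By the optimality of $x$, none of them decreases $\mathrm{cost}_S$.

For $i\in S^*\setminus S$, let $x^i$ be the result of applying the paths that end at $i$. Then $\ell_i(x^i)\ge\ell_i(x^*)$, and so $G(S+i)\le\mathrm{cost}_S(x^i)-p_i\ell_i(x^*)$. No path is used twice, and hence

$$\sum_{i\in S^*\setminus S}\big(G(S+i)-G(S)\big)\le\mathrm{cost}_S(x^*)-G(S)-\sum_{i\in S^*\setminus S}p_i\ell_i(x^*)=C^*-G(S).$$

This proves (2).

Let $\psi=\Phi-2C^*$, which is initially at most $2q\cdot\mathrm{OPT}$ and finally at most 0. By (2), while $\psi>0$, adding the greedy choice $i$ multiplies $\psi$ by at most $e^{-f_i/f^*}$. Take the first set in the list with $\psi\le2\,\mathrm{OPT}$; it has $\Phi\le4\,\mathrm{OPT}$. If it is the initial set, it costs nothing. Otherwise its predecessor costs at most $f^*\ln q$, and the last facility added costs at most $f^*$. ■

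The second phase adapts the *linear grouping* of Fernandez de la Vega & Lueker [7]. Given a set of clients, sort them by nondecreasing radius and cut their demand, in this order, into *bundles* of size $\Delta$. The last bundle may be smaller, and a client may be split among several bundles. Every bundle other than the last is a *pattern*. We will find a destination for each pattern, and then send the *following* bundle there, since its radii are no smaller.

**Lemma 7** *Given $S\subseteq F$, we can find in polynomial time a $3g$-close solution with loads at most $u+8\Delta$ and cost at most $f(S)+G(S)+12G'(S)+14\,\mathrm{OPT}$.*

**Proof:** We open $S$, and begin by giving some clients $j$ an open *anchor* $a(j)\in F_j$. If $v_j(S)<w_j$, then the anchor is the nearest facility of $S$. Let $D'$ be the set of the other clients, let $\mu_i=\sum_{j\in D'}d_j\bar x_{ij}$, and note that $\sum_ip_i\mu_i\le G'(S)$. Open $S'=\{i:\mu_i>\Delta\}$, which costs at most $G'(S)$. If $j\in D'$ has $\sum_{i\in S'}\bar x_{ij}\ge1/2$, then its anchor is the nearest facility of $S'$, and $\tau c_{a(j)j}\le2w_j$. Summing over all anchored clients, we get

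$$A:=\tau\sum_jd_jc_{a(j)j}\le2G'(S).$$

Next we serve the clients with no anchor. Restrict $\bar x$ to these clients and to $F\setminus S'$, and rescale each client's fractions to sum to 1; they at most double. For $i\notin S'$, set

$$y_i=\min\{1,\max\{2\bar y_i,\mu_i/\Delta\}\}.$$

The load of $i$ is at most $2\mu_i\le2\Delta y_i$. We thus have a feasible solution to (1) for these clients with capacity $2\Delta$, and it costs at most $2\,\mathrm{OPT}+G'(S)$. Lemma 1 serves them with stretch 3, loads at most $7\Delta$, and cost at most $14\,\mathrm{OPT}+7G'(S)$.

Finally, apply linear grouping to the clients of each anchor $a$, and consider the following transportation problem. A pattern of $a$ may be sent to any facility $i$ that lies in $F_{j'}$ for some client $j'$ of the pattern. The cost per unit is $\tau c_{ai}$, plus $p_i$ if $i\notin S$. Each facility accepts at most $q$ patterns. The assignment that attains $G(S)$ gives a fractional solution, of cost at most $A+G(S)$ by the triangle inequality. Hence we can find an integral solution of no greater cost. Open every facility that it uses. One that is not in $S$ has been charged a rent of at least $\Delta p_i=f_i$.

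Serve the first bundle of $a$ at $a$, and each later bundle at the facility chosen for its predecessor. This adds at most $\Delta+q\Delta=\Delta+u$ to any load. If a client $j$ in a later bundle is sent to $i$, then $i\in F_{j'}$ for some $j'$ with the same anchor and $g_{j'}\le g_j$. Therefore

$$c_{ij}\le c_{ij'}+c_{j'a}+c_{aj}\le3g_j.$$

Since $c_{ij}\le c_{ia}+c_{aj}$, the opening and assignment costs of this last step total at most $2A+G(S)\le4G'(S)+G(S)$. Adding the costs and the loads of the three steps proves the lemma. ■

We apply Lemma 7 to each set listed in Lemma 6, and keep the cheapest solution. It costs at most $(1+\ln q+48+14)\mathrm{OPT}$, and $8\Delta\le\epsilon u$. There are $O(q|F|)$ bundles, so the running time is polynomial in the input size and $1/\epsilon$.

**Theorem 8** *For each $0<\epsilon\le1$ and either objective, there is a $(\ln\lceil8/\epsilon\rceil+63,\ 1+\epsilon)$-approximation algorithm with stretch 3.*

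## 5 An algorithm for larger stretch

In this section, we consider only the opening cost objective, and show that the dependence on $\sigma$ in Theorem 4 is also correct. With stretch $O(m)$, an overload can be shared among $m$ open facilities, which allows bundles that are $m$ times larger. Sharing a rounding error among nearby clusters is familiar from capacitated $k$-median (see Li [14]). Here, a client with a small radius may have fewer than $m$ open facilities within reach. We shall show that such clients can be handled exactly.

Fix a positive integer $m$. Scan the clients by nondecreasing radius, and make $j$ a *center* if $F_j$ is disjoint from $F_z$ for all earlier centers $z$. Every client $j$ then has a center $z$ with $g_z\le g_j$ and $c_{jz}\le2g_j$. We may assume that there are at least $m$ centers, by adding very distant clients of unit demand, each with its own free facility.

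For a location $p$, let $s(p)$ be the $m$th smallest value of $c_{pz}+g_z$ over all centers $z$. Then $|s(p)-s(p')|\le c_{pp'}$, and every $g$-close solution opens at least $m$ facilities within $s(p)$ of $p$. Call client $j$ *narrow* if $s(j)>14mg_j$, and *wide* otherwise.

**Lemma 9** *In polynomial time, we can partition $F$ into blocks, arrange the blocks into ordered chains, each with a location called its leader, and find a set $Q_j\supseteq F_j$ of facilities for each narrow client $j$, such that*

*(P1) the sets $Q_j$ form a laminar family, each lies in one block, and $Q_j$ is within $7mg_j$ of $j$;*

*(P2) every $g$-close solution opens at least $m$ facilities in the first block of each chain;*

*(P3) if $j$ is wide and $F_j$ meets a block $K$, then $K$ and all earlier blocks of its chain are within $180mg_j$ of the leader.*

**Proof:** For a narrow client $j$, consider the clients scanned no later than $j$, and join two of them, $j'$ and $j''$, if $F_{j'}\cap F_{j''}\neq\emptyset$. Let $Q_j$ be the union of the sets $F_{j'}$ over the component of $j$. Components only merge as the scan proceeds, so these sets are laminar.

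Suppose that $Q_j$ has a facility farther than $7mg_j$ from $j$. Adjacent clients of the component are within $2g_j$ of each other. So for each $t=0,\ldots,m-1$, the component has a client whose distance from $j$ is between $7tg_j$ and $(7t+2)g_j$. The center of this client has radius at most $g_j$, and its distance from $j$ is between $(7t-2)g_j$ and $(7t+4)g_j$. These $m$ centers are distinct, so $s(j)\le7mg_j$, which is a contradiction.

Partition $F$ into *pieces*: the maximal sets $Q_j$, and the remaining single facilities. If $i\in Q_j$, then $s(i)\ge s(j)-7mg_j>7mg_j$. Hence the piece that contains any facility $i$ has diameter at most $2s(i)$.

Scan the facilities by nondecreasing $s$, and make $a$ a leader if no earlier leader is within $10s(a)$ of it. Each facility $i$ then has a leader $a$ with $s(a)\le s(i)$ and $c_{ia}\le10s(i)$. The *core* of $a$ is the union of the pieces that have a facility within $s(a)$ of $a$. Such a facility $i$ has $s(i)\le2s(a)$, so the core is within $5s(a)$ of $a$. It follows that the cores are disjoint. The blocks are the cores and the remaining pieces, and (P1) holds.

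If $K$ is the core of $a$, put it first in the chain of $a$, and set $r_K=5s(a)$. This gives (P2). For any other block $K$, take $i\in K$ with least $s(i)$, put $K$ in the chain of the leader of $i$, and set $r_K=12s(i)$. Order each chain by nondecreasing $r_K$, which keeps the core first. Then $K$ and all earlier blocks are within $r_K$ of the leader.

We claim that $r_K\le12s(i)$ for every $i\in K$. This needs proof only when $K$ is the core of some $a$. If $12s(i)<5s(a)$, then the leader of $i$ was scanned before $a$, and is within $5s(a)+10s(i)<10s(a)$ of $a$, which is impossible. Finally, if $j$ is wide and $i\in F_j\cap K$, then $s(i)\le15mg_j$, and (P3) follows. ■

Let $H(q)=1+\frac12+\cdots+\frac1q$. We shall use the following theorem of Wolsey [19]. Suppose that a nondecreasing integer-valued submodular function increases by at most $q$ when one element is added. Then the greedy algorithm finds a set on which the function is maximum, of cost at most $H(q)$ times that of the cheapest such set.

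**Lemma 10** *For positive integers $m$ and $q$, we can find a $723mg$-close solution with loads at most $(1+\frac2{mq})u$ and opening cost at most $H(q)\cdot\mathrm{OPT}$, in time polynomial in the input size, $m$, and $q$.*

**Proof:** Measure demand in units of $\Delta=u/q$, so that each capacity is $q$. We first provide for the narrow clients, then choose facilities for the wide ones, and finally assign the demand.

Consider the laminar family that consists of the blocks and the sets $Q_j$. For a member $Q$, let $d(Q)$ be the total demand of the narrow clients with $Q_j\subseteq Q$. The *quota* of $Q$ is $\lceil d(Q)/q\rceil$; for a core, it is the larger of this and $m$. By (P1) and (P2), an optimal set $S^*$ contains at least this many facilities of each $Q$. Process the family from smaller sets to larger, and add the cheapest unchosen facilities of each set until its quota is met. Let $S_0$ be the result.

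There is a set $S_1\supseteq S_0$ with $f(S_1)\le\mathrm{OPT}$ that has as many facilities as $S^*$ in every block. To see this, start with $S_1=S^*$, and maintain that $S_1$ meets all quotas and contains the facilities chosen so far. Suppose that $i\notin S_1$ is chosen for $Q$. Then $S_1\cap Q$ has an unchosen facility, which costs at least $f_i$, and we exchange it for $i$. The quotas of proper subsets of $Q$ are already met by chosen facilities, and the counts in all other members are unchanged.

Along each chain, define integers $d'(K)$ whose prefix sums are the prefix sums of $d(K)$, rounded down. Then $0\le d'(K)\le\lceil d(K)\rceil$. For $S\supseteq S_0$, define the *true room* and the *rounded room* of $K$ by

$$b_K(S)=q|S\cap K|-d(K),\qquad b'_K(S)=q|S\cap K|-d'(K).$$

Both are non-negative, the latter is an integer, and on every prefix of a chain,

$$\sum b_K(S)\le\sum b'_K(S)\le\sum b_K(S)+1.\tag{3}$$

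We pass between the two by *sweeping*: starting at the end of a chain, move whatever demand exceeds the room of a block to the preceding block. Any excess left at the core equals the total demand minus the total room of some prefix. So if that difference is at most $\theta\ge0$ on all prefixes, then after the sweep only the core is overfull, and by at most $\theta$.

A wide client $j$ *sees* $K$ if $F_j$ meets $K$ or a later block of its chain. Attach each wide client to the leader of one block that it sees, and apply linear grouping, with bundles of one unit, to the clients of each leader. A pattern sees every block that one of its clients sees. Call $S\supseteq S_0$ *adequate* if each pattern can be assigned to a block that it sees, with at most $b'_K(S)$ patterns assigned to $K$.

The set $S_1$ is adequate. Indeed, the optimal solution places at most $b_K(S_1)$ units of wide demand in each block $K$. By (3), a sweep with $\theta=0$ fits this demand into the rounded rooms. This gives a fractional assignment of the patterns, and hence an integral one exists.

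Regard $K$ as having $b'_K(S_0)$ slots, and each further facility of $K$ as adding $q$ slots. The largest number of patterns that can be assigned is the rank of the available slots in a transversal matroid. It is therefore a nondecreasing submodular function of $S\setminus S_0$, with increments at most $q$. Wolsey's theorem gives an adequate set $S$ with

$$f(S)\le f(S_0)+H(q)f(S_1\setminus S_0)\le H(q)\cdot\mathrm{OPT}.$$

It remains to assign the demand. Serve each narrow client in $S\cap Q_j$, taking smaller sets first. The quotas ensure that the capacities suffice, and room $b_K(S)$ remains in each block. Place each bundle other than a first one in the block assigned to its predecessor. Sweep with respect to the true rooms, where (3) gives $\theta=1$. Then place the first bundle of each leader in its core. Only the cores are overfull, each by at most 2 units. We spread this excess evenly over the open facilities of the core, of which there are at least $m$. All loads are then at most $q+2/m$.

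Narrow clients have stretch at most $7m$. For a wide client $j$, let $r=180mg_j$. By (P3), a wide client of radius at most $g_j$ is within $g_j+r$ of its leader, and within $g_j+2r$ of every facility in a block that it sees. Each block that serves $j$ is seen by $j$ itself, or by a client with the same leader and no larger radius. Hence $j$ travels at most $2(g_j+r)+g_j+2r\le723mg_j$. ■

If $\sigma\ge723$, we set $m=\lfloor\sigma/723\rfloor$ and $q=\lceil2/(m\epsilon)\rceil\le\lceil2892/(\sigma\epsilon)\rceil$. If $3\le\sigma<723$, then $\ln\sigma=O(1)$, and we use Theorem 8. This yields the following counterpart of Theorem 4.

**Theorem 11** *For the opening cost objective and all fixed $\epsilon$ and $\sigma$ with $3\le\sigma\le1/\epsilon$, there is a $(\ln\frac1{\sigma\epsilon}+O(1),\ 1+\epsilon)$-approximation algorithm with stretch $\sigma$, where the $O(1)$ term is an absolute constant.*

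An additive gap of $O(\ln\ln\frac1\epsilon)$ remains between Theorems 4 and 11. For the total cost objective, Theorems 4 and 8 agree to leading order when $\sigma=(1/\epsilon)^{o(1)}$, but we do not know whether Theorem 11 extends to that objective for larger $\sigma$.

## References

[1] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Comput.*, 46:272–306, 2017.

[2] S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan. Capacitated covering problems in geometric spaces. In *Proceedings of SoCG*, 2018. arXiv:1707.05170.

[3] J. Bar-Ilan, G. Kortsarz, and D. Peleg. How to allocate network centers. *J. Algorithms*, 15:385–415, 1993.

[4] R. Dabas, S. Khuller, and M. Maiti. Individually fair facility location. arXiv:2611.16138, 2026.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, pages 624–633, 2014.

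[6] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.

[7] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[8] S. Grover, N. Gupta, S. Khuller, and A. Pancholi. Constant factor approximation algorithm for uniform hard capacitated knapsack median problem. In *Proceedings of FSTTCS*, 2018.

[9] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31:228–248, 1999.

[10] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[11] S. Khuller and Y. J. Sussmann. The capacitated $k$-center problem. *SIAM J. Discrete Math.*, 13:403–418, 2000.

[12] M. R. Korupolu, C. G. Plaxton, and R. Rajaraman. Analysis of a local search heuristic for facility location problems. *J. Algorithms*, 37:146–188, 2000.

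[13] A. Kumar. Capacitated $k$-center problem with vertex weights. In *Proceedings of FSTTCS*, LIPIcs 65, pages 8:1–8:14, 2016.

[14] S. Li. On uniform capacitated $k$-median beyond the natural LP relaxation. In *Proceedings of SODA*, pages 696–707, 2015.

[15] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of STOC*, pages 771–782, 1992.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

[17] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of STOC*, pages 265–274, 1997.

[18] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, pages 453–461, 2001.

[19] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
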